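# Equivalence of Weak and Strong Solutions of Vector Variational Inequalities without Product Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov proved that the weak and strong forms of a set-valued vector variational inequality are equivalent to one scalar variational inequality if the ordering cone is an orthant and the values of the cost mapping are products of convex compact sets. We study this equivalence in Banach spaces ordered by a closed convex solid cone, for values that are only convex and compact in the topology of pointwise convergence. We give a necessary and sufficient condition for a point to be a strong solution. It implies that, if the ordered space has dimension $m\leqslant\infty$ and the mapping is upper semicontinuous on simplices of dimension at most $m$, every Minty solution is strong. The full equivalence then holds for mappings that are pseudomonotone with respect to the cone. For every pointed cone, the number $m$ is optimal in both statements. Segments suffice under a stronger, componentwise form of pseudomonotonicity. Applications to existence of strong solutions and to network equilibria are given.

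**Mathematics Subject Classifications (2020).** 49J40, 47H05, 90C29.

**Key words:** Minty lemma, pseudomonotone mappings, scalarization, strong solutions, vector variational inequalities.

## 1. Introduction

A variational inequality with a set-valued cost mapping has two natural concepts of solution. A weak solution may use a different cost operator against each feasible point, while a strong solution uses one operator against all of them. For scalar problems with convex compact values, a minimax theorem shows that these concepts agree. For vector problems this argument is unavailable, because the complement of an ordering cone is usually not convex.

Konnov [9, Theorem 1] proved that the two concepts still agree, and are described by a single scalar set-valued variational inequality, when the cone is $R^m_+$ and the values have the form $T(x)=\prod_iT_i(x)$. His scalarization was later used for gap functions and error bounds [3, 11], and a further finite-dimensional equivalence with a scalar problem was obtained in [2]. The product form is a substantial restriction, since it requires the criteria to vary independently within $T(x)$. It fails, for instance, if $T(x)$ is the segment that fills a simultaneous jump of two costs. Without it, the linearization lemma for pseudomonotone mappings (see Konnov and Yao [10]) identifies the solutions of the Minty problem with the *weak* solutions. Strong solutions have been obtained by other means, such as continuous selections of the cost mapping [12], which an upper semicontinuous mapping need not have.

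We show that the passage from Minty solutions to *strong* solutions is governed by the dimension $m$ of the ordered space. For mappings with convex compact values, upper semicontinuity on simplices of dimension at most $m$ is sufficient (Theorem 2). This leads to an equivalence theorem (Theorem 3) that contains Konnov's theorem and also covers pseudomonotone mappings without product structure. For every pointed cone, no smaller dimension is sufficient, even for pseudomonotone mappings (Theorem 4). In particular, the customary assumption of semicontinuity along segments is too weak as soon as there are two criteria.

## 2. Scalarization without Product Structure

Let $X$ and $Y$ be real Banach spaces, $m=\dim Y\leqslant\infty$, and let $K\subseteq X$ be nonempty and convex. Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. We give $L(X,Y)$ the topology of pointwise norm convergence. For $Y=R^m$ this is the weak\* topology of $(X')^m$ used in [9].

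*Throughout the paper, $T:K\to2^{L(X,Y)}$ has nonempty, convex and compact values.*

The weak, strong and Minty forms of the *vector variational inequality* (VVI) ask for a point $x\in K$ such that, respectively,

$$\forall y\in K\ \ \exists t\in T(x):\quad t(y-x)\notin-\operatorname{int}C;\tag{1}$$

$$\exists t\in T(x)\ \ \forall y\in K:\quad t(y-x)\notin-\operatorname{int}C;\tag{2}$$

$$\forall y\in K\ \ \forall t\in T(y):\quad t(y-x)\notin-\operatorname{int}C.\tag{3}$$

Fix $e\in\operatorname{int}C$ and put

$$\Lambda=\{\lambda\in Y'\mid\langle\lambda,e\rangle=1,\ \langle\lambda,c\rangle\geqslant0\ \ \forall c\in C\},\qquad \xi(z)=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle .$$

The set $\Lambda$ is nonempty, convex, bounded and weak\* compact. We use the weak\* topology on it, so the pairing is continuous on $\Lambda\times Y$. Recall that $z\in-C$ if and only if $\xi(z)\leqslant0$, and $z\in-\operatorname{int}C$ if and only if $\xi(z)<0$.

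Writing $\lambda t$ for $\lambda\circ t\in X'$, we define

$$S(x)=\{\lambda t\mid\lambda\in\Lambda,\ t\in T(x)\},\qquad F(x)=\overline{\operatorname{conv}}\,S(x),$$

where the closure is weak\*. For $C=R^m_+$ we take $e=(1,\dots,1)$. Then $F(x)=\operatorname{conv}\bigcup_iT_i(x)$, where $T_i(x)$ is the set of $i$th components of the elements of $T(x)$, so $F$ is the mapping of [9]. The associated scalar problems are to find $x\in K$ such that

$$\forall y\in K\ \ \exists f\in F(x):\quad\langle f,y-x\rangle\geqslant0;\tag{4}$$

$$\exists f\in F(x)\ \ \forall y\in K:\quad\langle f,y-x\rangle\geqslant0.\tag{5}$$

We need Kneser's minimax theorem [8] and the Kakutani–Fan–Glicksberg theorem (see [6]).

**PROPOSITION 1.** *Let $D$ be a nonempty compact convex set in a Hausdorff locally convex space.*

(i) *If $A$ is a nonempty convex set and $g:A\times D\to R$ is convex in the first variable, and concave and upper semicontinuous in the second, then $\max_{D}\inf_{A}g=\inf_A\max_Dg$.*

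(ii) *Every mapping $D\to2^D$ with closed graph and nonempty convex values has a fixed point.*

When a point $x\in K$ is fixed, we write

$$h(\lambda,y)=\max_{t\in T(x)}\langle\lambda,t(y-x)\rangle .$$

This function is convex in $y$. If $Q\subseteq K$ lies in a finite-dimensional subspace, expansion in a basis shows that $(t,y)\mapsto t(y-x)$ is continuous on $L(X,Y)\times Q$. Hence $h$ is continuous on $\Lambda\times Q$.

The first lemma is the minimax argument of [9] in the present notation.

**LEMMA 1.** *Problems* (1), (4) *and* (5) *are equivalent. Moreover, the following are equivalent for $x\in K$:*

(i) *$x$ solves* (2);

(ii) *some $f\in S(x)$ is nonnegative on $K-x$;*

(iii) *there is $\lambda\in\Lambda$ such that $h(\lambda,y)\geqslant0$ for all $y\in K$.*

*Proof.* By the uniform boundedness principle $S(x)$ is bounded, so $F(x)$ is weak\* compact. The identity

$$\max_{f\in F(x)}\langle f,y-x\rangle=\max_{t\in T(x)}\xi(t(y-x))$$

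gives (1)$\Leftrightarrow$(4), and Proposition 1(i) on $K\times F(x)$ gives (4)$\Leftrightarrow$(5). Now apply Proposition 1(i) to $\langle\lambda,t(y-x)\rangle$. On $K\times\Lambda$, with $t$ fixed, it gives (i)$\Leftrightarrow$(ii). On $K\times T(x)$, with $\lambda$ fixed, it gives (ii)$\Leftrightarrow$(iii). □

Thus the difficulty lies in reaching (2), and it comes from the nonconvexity of $S(x)$.

By a *$k$-simplex* we mean the convex hull of a nonempty finite set of at most $k+1$ points of $K$, and by a *$k$-complex* a nonempty finite union of $k$-simplices. We allow $k=\infty$, with $\infty\pm1=\infty$. The mapping $T$ is called *$k$-u.s.c.* if its restriction to each $k$-simplex is upper semicontinuous (u.s.c.). Its restriction to each $k$-complex is then u.s.c. as well. The case $k=1$ is the usual upper hemicontinuity, and an u.s.c. mapping is $k$-u.s.c. for every $k$.

**LEMMA 2.** *If $x\in K$ does not solve* (2), *there are an $(m-1)$-complex $Q$, a continuous mapping $\pi:\Lambda\to Q$ and $\delta>0$ such that*

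$$h(\lambda,\pi(\lambda))\leqslant-\delta\qquad\forall\lambda\in\Lambda.\tag{6}$$

*Proof.* By Lemma 1, the open sets $U_y=\{\lambda\in\Lambda\mid h(\lambda,y)<0\}$, $y\in K$, cover $\Lambda$. Choose a finite open refinement $V_j\subseteq U_{y_j}$, $j=1,\dots,N$. If $m<\infty$, then $\Lambda$ is a compact subset of an affine space of dimension $m-1$, so its covering dimension is at most $m-1$. We may therefore require that no point belongs to more than $m$ of the sets $V_j$.

Take a continuous partition of unity $(\alpha_j)$ subordinate to $(V_j)$ and put $\pi(\lambda)=\sum_j\alpha_j(\lambda)y_j$. Then $\pi$ takes values in the union $Q$ of the convex hulls of at most $m$ of the points $y_j$. By convexity,

$$h(\lambda,\pi(\lambda))\leqslant\sum_j\alpha_j(\lambda)h(\lambda,y_j)<0 .$$

The left side is continuous on the compact set $\Lambda$, which gives (6). □

A point $x$ is a weak solution when each of the sets $T(x)(y-x)\setminus(-\operatorname{int}C)$ is nonempty. We now show that it is a strong solution precisely when these sets admit approximate selections that are semicontinuous in $y$. Let $B$ denote the closed unit ball of $Y$.

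**THEOREM 1.** *A point $x\in K$ solves* (2) *if and only if, for each $(m-1)$-complex $Q$ and each $\varepsilon>0$, there is an u.s.c. mapping $Z:Q\to2^Y$ with nonempty convex compact values such that*

$$Z(y)\subseteq\big[T(x)(y-x)+\varepsilon B\big]\setminus(-\operatorname{int}C)\qquad\forall y\in Q.\tag{7}$$

*Proof.* If $x$ solves (2) with the operator $t$, take $Z(y)=\{t(y-x)\}$.

Conversely, suppose that the condition holds and that $x$ does not solve (2). Take $Q,\pi,\delta$ from Lemma 2, choose $\varepsilon>0$ with $\varepsilon\sup_{\lambda\in\Lambda}\|\lambda\|<\delta$, and let $Z$ satisfy (7). The set $Z(Q)$ is compact, hence so is its closed convex hull $D$ in the Banach space $Y$. The mapping

$$(\lambda,z)\mapsto\{\mu\in\Lambda\mid\langle\mu,z\rangle=\xi(z)\}\times Z(\pi(\lambda))$$

of $\Lambda\times D$ into itself has closed graph and nonempty convex values. Let $(\lambda,z)$ be a fixed point. By (7) and (6),

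$$0\leqslant\xi(z)=\langle\lambda,z\rangle\leqslant h(\lambda,\pi(\lambda))+\varepsilon\|\lambda\|<0,$$

a contradiction. □

**REMARK 1.** The fixed point step is the one in Debreu's proof of the Gale–Nikaido–Debreu lemma [5]. The idea of replacing a fixed strategy by a continuous decision rule is familiar from minimax theory; see [1, Chapter 8] and [7]. For $C=R^m_+$ and $T(x)=\prod_iT_i(x)$, the vector with coordinates $\max_{t_i\in T_i(x)}\langle t_i,y-x\rangle$ is a continuous selection satisfying (7) at every weak solution. Thus Theorem 1 and Lemma 1 already contain [9, Theorem 1].

The values of $T$ near a Minty solution supply another such selection. No monotonicity is needed for this.

**THEOREM 2.** *If $T$ is $m$-u.s.c., every solution of* (3) *solves* (2).

*Proof.* Let $x$ solve (3), let $Q$ be an $(m-1)$-complex, and let $\varepsilon>0$. The set $\{x+s(y-x)\mid y\in Q,\ 0\leqslant s\leqslant1\}$ is an $m$-complex, so the restriction of $T$ to it is u.s.c. The set

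$$U=\{t\in L(X,Y)\mid\|t(y-x)\|<\varepsilon\ \ \forall y\in Q\}$$

is an open neighbourhood of zero, because the inequality need only be checked at the finitely many vertices of $Q$. Since $Q$ is bounded, there is one number $s\in(0,1]$ such that

$$T(x+s(y-x))\subseteq T(x)+U\qquad\forall y\in Q.$$

Define

$$Z(y)=\{t(y-x)\mid t\in T(x+s(y-x))\}.$$

By continuity of evaluation on $L(X,Y)\times Q$, this mapping is u.s.c. with nonempty convex compact values. The choice of $s$ gives $Z(y)\subseteq T(x)(y-x)+\varepsilon B$. Applying (3) at the point $x+s(y-x)$ and dividing by $s$, we see that $Z(y)$ misses $-\operatorname{int}C$. Theorem 1 completes the proof. □

As in [10], $T$ is called *$C$-pseudomonotone* if, for all $x,y\in K$, $t\in T(x)$ and $t'\in T(y)$,

$$t(y-x)\notin-\operatorname{int}C\ \Longrightarrow\ t'(y-x)\notin-\operatorname{int}C.\tag{8}$$

For $Y=R$ and $C=R_+$ this is ordinary pseudomonotonicity. We can now state the equivalence theorem.

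**THEOREM 3.** *Problems* (1), (2), (4) *and* (5) *are equivalent under any one of the following conditions.*

(a) *For each $x\in K$ and $f\in F(x)$ there is $\alpha\geqslant0$ such that $\alpha f\in S(x)$.*

(b) *$T$ is $C$-pseudomonotone and $m$-u.s.c.*

(c) *$T$ is $1$-u.s.c., and $\lambda T:K\to2^{X'}$ is pseudomonotone for every $\lambda$ in a weak\* compact set $E$ with $\overline{\operatorname{conv}}\,E=\Lambda$.*

*In cases* (b) *and* (c), *these problems are also equivalent to* (3).

*Proof.* We always have (2)$\Rightarrow$(1)$\Leftrightarrow$(4)$\Leftrightarrow$(5). In case (a), if $x$ solves (5) with $f$, then $\alpha f$ satisfies Lemma 1(ii), so $x$ solves (2). In case (b), (8) gives (1)$\Rightarrow$(3), and Theorem 2 gives (3)$\Rightarrow$(2).

Consider case (c). Since $\xi(z)=\max_{\mu\in E}\langle\mu,z\rangle$, the mapping $T$ satisfies (8), and so (1)$\Rightarrow$(3). Fix $x\in K$. For each $y\in K$ choose $t_n\in T(x+(y-x)/n)$, $n=1,2,\dots$. Since $T$ is $1$-u.s.c. and $T(x)$ is compact, this sequence has a cluster point $t_y\in T(x)$. If $x$ solves (3), then $\xi(t_n(y-x))\geqslant0$ for all $n$, hence $\xi(t_y(y-x))\geqslant0$. Thus (3)$\Rightarrow$(1).

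It remains to prove (1)$\Rightarrow$(2). Let $x$ solve (1). Then the sets

$$\Gamma(y)=\overline{\operatorname{conv}}\,\{\mu\in E\mid h(\mu,y)\geqslant0\}$$

are nonempty. If $\mu\in E$ and $h(\mu,y)\geqslant0$, pseudomonotonicity of $\mu T$ gives $\langle\mu,t_n(y-x)\rangle\geqslant0$ for all $n$, and therefore $\langle\mu,t_y(y-x)\rangle\geqslant0$. As $t_y$ does not depend on $\mu$, the last inequality extends to $\Gamma(y)$. Hence

$$h(\lambda,y)\geqslant0\qquad\forall\lambda\in\Gamma(y).\tag{9}$$

Suppose that $x$ does not solve (2), and take $Q$ and $\pi$ from Lemma 2. We claim that $\Gamma$ has closed graph on $Q$. Let $y_0\in Q$ and $\nu\in\Lambda\setminus\Gamma(y_0)$. There are $z\in Y$ and $\beta\in R$ with

$$\langle\nu,z\rangle>\beta>\max_{\mu\in\Gamma(y_0)}\langle\mu,z\rangle.$$

The function $h(\cdot,y_0)$ is negative on the compact set $\{\mu\in E\mid\langle\mu,z\rangle\geqslant\beta\}$. The same is true of $h(\cdot,y)$ for $y\in Q$ near $y_0$. For these $y$, the set $\Gamma(y)$ misses the neighbourhood $\{\mu\mid\langle\mu,z\rangle>\beta\}$ of $\nu$, which proves the claim.

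Proposition 1(ii) now yields $\lambda\in\Gamma(\pi(\lambda))$, and (9) contradicts (6). □

**REMARK 2.** In the setting of [9] we have $S(x)=F(x)$, so (a) holds. For $C=R^m_+$ one can take the coordinate functionals as $E$ in (c). The monotonicity requirement is then that each $T_i$ be pseudomonotone, with no condition on their weighted sums. The choice $E=\Lambda$ corresponds to scalar $C$-pseudomonotonicity, as used in [13]. It includes the $C$-monotone mappings, for which $(t'-t)(y-x)\in C$ whenever $t\in T(x)$ and $t'\in T(y)$.

## 3. Sharpness of the Assumptions

Condition (a) is the weakest condition on an individual value of $T$ that guarantees the equivalence for all feasible sets.

**PROPOSITION 2.** *Let $T$ be constant on $X$ and violate* (a). *Then there is a closed convex set $K\ni0$ on which $0$ solves* (1) *but not* (2).

*Proof.* Take $f\in F(0)$ with no nonnegative multiple in $S(0)$, and let $K=\{y\mid\langle f,y\rangle\geqslant0\}$. Then $0$ solves (5). Every linear functional that is nonnegative on $K$ is a nonnegative multiple of $f$. Both assertions now follow from Lemma 1. □

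Next, pseudomonotonicity cannot be replaced by two common weaker properties. A scalar mapping is *quasimonotone* if the implication defining pseudomonotonicity holds whenever its premise is a strict inequality. The mapping $T$ is *weakly $C$-pseudomonotone* if the conclusion of (8) is required only for some $t'\in T(y)$.

**EXAMPLE 1.** Let $X=Y=K=R^2$, $C=R^2_+$, and

$$t_\theta=\begin{pmatrix}\theta&\theta-1\\ \theta-1&-\theta\end{pmatrix},\qquad
T(x)=\begin{cases}\{t_1\},&x_1>0,\\ \{t_\theta\mid0\leqslant\theta\leqslant1\},&x_1=0,\\ \{t_0\},&x_1<0.\end{cases}$$

This mapping is u.s.c. The origin solves (1), because $t_1y$ has a coordinate equal to $y_1$ and $t_0y$ has one equal to $-y_1$. It does not solve (2), because every $t_\theta$ is invertible.

Let $\lambda_1,\lambda_2>0$, $v=y-x$ and $g(\theta)=\langle\lambda,t_\theta v\rangle$. The function $g$ is affine, and

$$\lambda_1g(1)-\lambda_2g(0)=(\lambda_1^2+\lambda_2^2)v_1.$$

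Suppose that $t_\theta\in T(x)$, $t_{\theta'}\in T(y)$ and $g(\theta)\geqslant0$. If $v_1>0$, then $g(1)\geqslant0$ and $\theta'\geqslant\theta$. If $v_1<0$, then $g(0)\geqslant0$ and $\theta'\leqslant\theta$. If $v_1=0$, then $g$ has constant sign on $[0,1]$. In all cases $g(\theta')\geqslant0$.

Thus $\lambda T$ is pseudomonotone for all strictly positive $\lambda$, so compactness of $E$ cannot be omitted from (c). Passing to the limit shows that $\lambda T$ is quasimonotone for all $\lambda\in\Lambda$. Finally, $T$ is weakly $C$-pseudomonotone: either $T(x)\subseteq T(y)$, or $y_1v_1>0$ and the vector $T(y)v$ has a positive coordinate.

We turn to the dimension in Theorems 2 and 3(b). Recall that $C$ is *pointed* if $C\cap(-C)=\{0\}$.

**THEOREM 4.** *Let $C$ be pointed and let $k$ be an integer with $1\leqslant k<m$. There are a compact convex set $K\subset R^{k+1}$ containing $0$ and a $C$-pseudomonotone $k$-u.s.c. mapping $T$ with nonempty convex compact values, single-valued and continuous on $K\setminus\{0\}$, such that $0$ solves* (1) *and* (3) *but not* (2).

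A point $z$ lies in $\operatorname{int}C$ exactly when $z-\delta e\in C$ for some $\delta>0$. We may therefore replace $Y$ by a $(k+1)$-dimensional subspace containing $e$, and $C$ by its intersection with this subspace. So assume for the rest of this section that $m=k+1$.

We write $z\leqslant z'$ for $z'-z\in C$ and use the norm $\|z\|=\max\{\xi(z),\xi(-z)\}$, for which $-\|z\|e\leqslant z\leqslant\|z\|e$. For $w\in Y$ and $\varepsilon>0$, put

$$\omega(w)=\xi(w)+\xi(-w),\qquad a(w,\varepsilon)=\frac{\xi(w)e-w}{\max\{\omega(w),\varepsilon\}} .$$

The mapping $a$ is continuous, is unchanged when a multiple of $e$ is added to $w$, and satisfies $0\leqslant a(w,\varepsilon)\leqslant e$. If $\omega(w)\geqslant\varepsilon$, then $\xi(a(w,\varepsilon))=1$. Also,

$$\lambda\in\Lambda,\ \ \langle\lambda,w\rangle=\xi(w)\ \Longrightarrow\ \langle\lambda,a(w,\varepsilon)\rangle=0.\tag{10}$$

Pseudomonotonicity of the example will follow from the next property.

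**LEMMA 3.** *If $v+a(w,\varepsilon)\in C$, $r\geqslant0$ and $0<\varepsilon'\leqslant\varepsilon$, then $v+a(w+rv,\varepsilon')\in C$.*

*Proof.* We may assume $\xi(w)=0$. Write $a=a(w,\varepsilon)$, $N=\max\{\omega(w),\varepsilon\}$ and $c=v+a\in C$. Then $w=-Na$ and

$$w':=w+rv=rc-(N+r)a .$$

By (10), some $\lambda\in\Lambda$ vanishes at $a$, so $M:=\xi(w')\geqslant0$. Since $-w'\leqslant(N+r)e$ and $\varepsilon'\leqslant N$, we have $\max\{\omega(w'),\varepsilon'\}\leqslant M+N+r$. Using $Me-w'\in C$ and $e\geqslant a$, we obtain

$$a(w',\varepsilon')\geqslant\frac{Me+(N+r)a-rc}{M+N+r}\geqslant a-\frac{r}{M+N+r}\,c\geqslant a-c=-v.\qquad\square$$

*Proof of Theorem 4.* As in the classical Genocchi–Peano example of a discontinuous function that is continuous on lines, we place the irregular behaviour near a curve.

Since $C$ is pointed and $m<\infty$, some $\lambda_0\in\Lambda$ is positive on $C\setminus\{0\}$. Let $H=\ker\lambda_0$. For $w\in H$, both $\xi(w)$ and $\xi(-w)$ are nonnegative, so $\omega(w)\geqslant\|w\|$. Put

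$$\eta=\min\{\langle\lambda_0,c\rangle\mid c\in C,\ \xi(c)=1\}>0,\qquad A=\{b\in Y\mid0\leqslant b\leqslant e,\ \langle\lambda_0,b\rangle\geqslant\eta\}.$$

The set $A$ is convex and compact, and

$$\omega(w)\geqslant\varepsilon\ \Longrightarrow\ a(w,\varepsilon)\in A.\tag{11}$$

Choose a basis $q_2,\dots,q_m$ of $H$ and set

$$\gamma(s)=\sum_{j=2}^ms^jq_j,\qquad\rho=\max_{0\leqslant s\leqslant1}\|\ddot\gamma(s)\|.$$

Let $X=H\times R\cong R^{k+1}$ and $K=\{(u,s)\in X\mid\|u\|\leqslant s\leqslant1\}$. For $b\in Y$, define $t_b\in L(X,Y)$ by $t_b(v,\sigma)=v-\sigma b$. For $y=(u,s)\in K\setminus\{0\}$, put

$$a_y=a\big(u-\gamma(s),s^{m+1}\big),\qquad b_y=\dot\gamma(s)+a_y-\min\{\rho s,\langle\lambda_0,a_y\rangle\}\,e .$$

Finally, let

$$T(0)=\{t_b\mid b\in A\},\qquad T(y)=\{t_{b_y}\}\quad(y\ne0).$$

The values are convex and compact, and $T$ is continuous on $K\setminus\{0\}$.

*Step 1: the origin solves* (1) *but not* (2). Given $(u,s)\in K$, choose $w\in H\setminus\{0\}$ of which $u$ is a nonnegative multiple. Let $b=a(w,\omega(w))\in A$, and take $\lambda\in\Lambda$ with $\langle\lambda,w\rangle=\xi(w)$. By (10), $\langle\lambda,t_b(u,s)\rangle=\langle\lambda,u\rangle\geqslant0$. Hence $0$ solves (1).

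For any $b\in A$, on the other hand, the vector $u=b-\langle\lambda_0,b\rangle e$ lies in $H$ and has norm at most $1$. Thus $(u,1)\in K$, and $t_b(u,1)=-\langle\lambda_0,b\rangle e\in-\operatorname{int}C$. Hence $0$ does not solve (2).

*Step 2: $T$ is $k$-u.s.c.* Only the origin needs attention. A $k$-simplex containing $0$ lies in the kernel of a nonzero linear functional $\ell$ on $X$. The polynomial

$$\ell(\gamma(s),s)=s\,\ell(0,1)+\sum_{j=2}^ms^j\ell(q_j,0)$$

is nonzero and has degree at most $m$. If $y=(u,s)\in\ker\ell$, then $\ell(u-\gamma(s),0)=-\ell(\gamma(s),s)$. Consequently there is $\kappa>0$ such that, for all nonzero $y\in K\cap\ker\ell$ sufficiently close to $0$,

$$\omega(u-\gamma(s))\geqslant\|u-\gamma(s)\|\geqslant\kappa s^m\geqslant s^{m+1}.$$

For these $y$ we have $a_y\in A$ by (11). Since $\dot\gamma(0)=0$, we also have $\|b_y-a_y\|\leqslant2\rho s$. Thus the distance from $b_y$ to the compact set $A$ tends to zero as $y\to0$ in the simplex, as required.

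*Step 3: $T$ is $C$-pseudomonotone.* We verify (8) in contrapositive form. Let $y=(u,s)$ and $y'=(u',s')$ belong to $K$, and suppose that $t_b(y'-y)\in\operatorname{int}C$ for some $t_b\in T(y)$. We must show that $T(y')(y'-y)\subseteq\operatorname{int}C$.

By construction $\langle\lambda_0,b\rangle\geqslant0$, and applying $\lambda_0$ to $t_b(y'-y)$ gives $(s-s')\langle\lambda_0,b\rangle>0$. Hence $r:=s-s'>0$, so $y\ne0$, and the minimum in the definition of $b_y$ equals $\rho s$. Write $y'-y=r(v,-1)$. For some $\delta>0$,

$$v+\dot\gamma(s)+a_y-\rho se\geqslant\delta e.\tag{12}$$

The vector $g=(\gamma(s)-\gamma(s'))/r$ is within $\rho r/2$ of both $\dot\gamma(s)$ and $\dot\gamma(s')$. Therefore

$$\bar v=v+g-\Big(\frac{\rho(s+s')}2+\delta\Big)e$$

satisfies

$$v+\dot\gamma(s)-\rho se\ \leqslant\ \bar v+\delta e\ \leqslant\ v+\dot\gamma(s')-\rho s'e.\tag{13}$$

By (12) and (13), $\bar v+a_y\in C$. Put $w=u-\gamma(s)$ and $w'=u'-\gamma(s')$. Then $w'=w+r(v+g)$, which differs from $w+r\bar v$ by a multiple of $e$.

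If $y'=0$, then $w'=0$ and $v+g=-w/r$. For $\lambda\in\Lambda$ with $\langle\lambda,w\rangle=\xi(w)\geqslant0$, (10) gives $\langle\lambda,\bar v+a_y\rangle\leqslant-\delta$, a contradiction. Thus $y'\ne0$ and $0<s'<s$. Lemma 3 gives $\bar v+a_{y'}\in C$, and (13) yields

$$t_{b_{y'}}(v,-1)=v+b_{y'}\geqslant v+\dot\gamma(s')-\rho s'e+a_{y'}\geqslant\bar v+a_{y'}+\delta e\geqslant\delta e .$$

This proves (8). Together with Step 1, it also shows that $0$ solves (3). □

For a pointed cone and $k\geqslant1$, Theorems 3 and 4 therefore give an exact threshold: weak and strong solutions coincide for all $C$-pseudomonotone $k$-u.s.c. problems with convex compact values if and only if $k\geqslant\dim Y$.

## 4. Applications to Existence and Vector Equilibria

Under any of the conditions of Theorem 3, the **gap function** of [9],

$$\varphi(x)=\inf_{f\in F(x)}\sup_{y\in K}\langle f,x-y\rangle,$$

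is nonnegative on $K$ and vanishes exactly at the strong solutions. Indeed, the infimum is attained by weak\* compactness and lower semicontinuity, so $\varphi(x)=0$ is equivalent to (5).

Theorem 2 also gives a multiplier rule in **vector optimization**. Let $K\subseteq R^n$ and let $\psi:R^n\to R^m$ be locally Lipschitz. Its Clarke generalized Jacobian $\partial\psi$ is u.s.c. with nonempty convex compact values, and $\partial(\lambda\psi)=\lambda\,\partial\psi$; see [4, Section 2.6]. By Theorem 2 and Lemma 1, every solution $x$ of (3) with $T=\partial\psi$ satisfies

$$0\in\partial(\lambda\psi)(x)+N_K(x)\quad\text{for some }\lambda\in\Lambda,$$

where $N_K$ is the normal cone. For $C=R^m_+$, passing to the product of the component subdifferentials gives this condition only with the possibly larger set $\sum_i\lambda_i\partial\psi_i(x)$.

Next we consider **existence for moving cones**. Let $C(x)\ne Y$, $x\in K$, be closed convex cones with nonempty interiors, and read (1)–(3) and (8) with $C(x)$ in place of $C$. The KKM argument of [10] produces weak solutions in this setting. Under $m$-upper semicontinuity it produces strong ones.

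**COROLLARY 1.** *Let $Y=R^m$ and let $K$ be weakly compact. Suppose that the set $\{(x,z)\in K\times Y\mid z\notin-\operatorname{int}C(x)\}$ is closed when $K$ carries the weak topology. If $T$ is $m$-u.s.c. and satisfies* (8), *then* (1), (2) *and* (3) *have the same nonempty weakly compact solution set.*

*Proof.* The solution sets agree by (8) and Theorem 2, applied at each point $x$ with the fixed cone $C(x)$. Operators into $R^m$ are weakly continuous, so the sets

$$G(y)=\{x\in K\mid t(y-x)\notin-\operatorname{int}C(x)\ \ \forall t\in T(y)\}$$

are weakly compact. Let $x=\sum_j\alpha_jy_j$ be a convex combination of points of $K$, and let $t\in T(x)$. Since $\sum_j\alpha_jt(y_j-x)=0\notin-\operatorname{int}C(x)$, we have $t(y_j-x)\notin-\operatorname{int}C(x)$ for some $j$. By (8), $x\in G(y_j)$.

The Fan–KKM theorem (see [6]) states that compact sets $G(y)$ with $\operatorname{conv}\{y_j\}\subseteq\bigcup_jG(y_j)$ for all finite families have a common point. Their intersection is the solution set of (3). □

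Finally, consider the **vector network equilibrium problem** of [9, Section 3], now with set-valued costs. For each origin–destination pair $i$, let $P_i$ be its set of paths and $d_i>0$ its demand. With $n$ paths in all, the feasible flows form the polytope

$$K=\Big\{x\in R^n_+\ \Big|\ \sum_{p\in P_i}x_p=d_i\ \ \forall i\Big\}.$$

Let $C=R^m_+$, and let $T(x)$ be a set of $m\times n$ matrices $t$ whose columns $t^p$ are the possible cost vectors of the paths. The scalar problem (5) allows each criterion to be evaluated with a different matrix from $T(x)$. The next result shows that a single matrix suffices.

**COROLLARY 2.** *Suppose that $T$ satisfies condition* (b) *of Theorem* 3. *Then* (5) *is solvable, and $x\in K$ solves it if and only if there are $t\in T(x)$ and $\lambda\in\Lambda$ such that, for all $i$ and $p\in P_i$,*

$$x_p>0\ \Longrightarrow\ \langle\lambda,t^p\rangle=\min_{q\in P_i}\langle\lambda,t^q\rangle.\tag{14}$$

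*In particular, under the costs $t$ no used path is strictly worse in all criteria than another path of the same pair.*

*Proof.* Solvability follows from Corollary 1 and Lemma 1. By Theorem 3 and Lemma 1, $x$ solves (5) exactly when it minimizes some linear function $\lambda t\in S(x)$ over $K$. Since $K$ is a product of simplices, this is equivalent to (14). The last assertion follows because $\lambda\in R^m_+\setminus\{0\}$. □

For example, suppose that each criterion on each link is a bounded nondecreasing function of the link flow, possibly with jumps, and that path costs are sums of link costs. Let $T(x)$ be the convex hull of all limits of the path cost matrices along sequences in $K$ tending to $x$. Then $T$ is u.s.c. with convex compact values. It is $R^m_+$-monotone, since monotonicity of each row is preserved under limits and convex combinations. Hence Corollary 2 applies. When several criteria jump at the same flow level, $T(x)$ need not be a product, so this model is not covered by [9, Theorem 1].

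## References

1. Aubin, J.-P. (1993), *Optima and Equilibria*, Springer, Berlin.
2. Bianchi, M., Konnov, I.V. and Pini, R. (2018), Limit vector variational inequality problems via scalarization, *J. Global Optimization* 72, 579–590.
3. Charitha, C., Dutta, J. and Lalitha, C.S. (2015), Gap functions for vector variational inequalities, *Optimization* 64, 1499–1520.
4. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
5. Debreu, G. (1956), Market equilibrium, *Proc. Nat. Acad. Sci. USA* 42, 876–878.
6. Granas, A. and Dugundji, J. (2003), *Fixed Point Theory*, Springer, New York.
7. Ha, C.-W. (1980), Minimax and fixed point theorems, *Math. Annalen* 248, 73–77.
8. Kneser, H. (1952), Sur un théorème fondamental de la théorie des jeux, *C.R. Acad. Sci. Paris* 234, 2418–2420.
9. Konnov, I.V. (2005), A scalarization approach for vector variational inequalities with applications, *J. Global Optimization* 32, 517–527.
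10. Konnov, I.V. and Yao, J.-C. (1997), On the generalized vector variational inequality problem, *J. Math. Analysis and Applications* 206, 42–58.
11. Li, J. and Mastroeni, G. (2010), Vector variational inequalities involving set-valued mappings via scalarization with applications to error bounds for gap functions, *J. Optimization Theory and Applications* 145, 355–372.
12. Yang, X.Q. and Yao, J.-C. (2002), Gap functions and existence of solutions to set-valued vector variational inequalities, *J. Optimization Theory and Applications* 115, 407–417.
13. Zhong, R.-Y., Wang, Y.-L. and Fan, J.-H. (2013), Connectedness of solution sets for weak vector variational inequalities on unbounded closed convex sets, *Abstract and Applied Analysis* 2013, Article ID 431717.
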